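# Graphical House Allocation with Identical Valuations, Parameterized by the Number of Components

Claude

*Autonomous unpublished manuscript*

## Abstract

In graphical house allocation with identical valuations, $n$ house values are placed on the vertices of a graph so as to minimize the total envy along its edges. Hosseini, Payan, Sengupta, Vaish and Viswanathan solved this problem on five families of connected graphs: paths, cycles, stars, cliques and complete bipartite graphs. For a disjoint union of $r$ paths, of $r$ cycles, or of $r$ stars they gave an $O(n\,r!)$ algorithm. For $r$ arbitrary cliques they obtained time $O(n^{r+2})$, and suspected that this case is W[1]-hard.

We determine the parameterized complexity, in the number $r$ of components, for every combination of the five families. Unions of arbitrary cliques can be solved in time $O(3^r n^2)$, which refutes the suspicion unless FPT = W[1]. Arbitrary mixtures of paths, cycles, stars and cliques can be solved in time $O(3^r n^3)$. In contrast, the problem is W[1]-hard on unions of complete bipartite graphs, where the Exponential Time Hypothesis rules out time $f(r)\,n^{o(\sqrt r)}$.

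## 1 Introduction

Suppose that agents agree on the worth of each house, but compare themselves only with their neighbors in a social network. Minimizing the total envy is then a version of minimum linear arrangement in which the positions may be unevenly spaced. Hosseini et al. [2023] introduced this problem and showed that uneven spacing makes the components of the network compete for houses. As a result, it is NP-hard even if every component is a path, or every component is a clique.

The natural parameter is therefore the number $r$ of components. Hosseini et al. obtained fixed-parameter tractable (FPT) algorithms in cases where each component can be given an interval of houses. This fails for cliques of different sizes, and for unions that mix different families. We show that both cases are tractable nonetheless, and that hardness appears with complete bipartite graphs.

### 1.1 Overview and Our Contributions

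Valuations are identical throughout.

| Components | Hosseini et al. [2023] | This paper |
|---|---|---|
| Cliques of arbitrary sizes | $O(n^{r+2})$, W[1]-hardness suspected | $O(3^r n^2)$ |
| Paths, cycles, stars | $O(n\,r!)$, one family at a time | $O(2^r n^3)$, any mixture |
| Paths, cycles, stars, cliques, mixed | no algorithm given | $O(3^r n^3)$ |
| Complete bipartite graphs | solved for $r=1$ | W[1]-hard, and in XP |

Assume FPT $\ne$ W[1], and let the components be drawn from any selection of the five families. Our results show that the problem is FPT in $r$ if and only if the selection omits the family of complete bipartite graphs.

Section 2 restates the problem in terms of words and cuts.

Section 3 proves the hardness result (Theorem 3.1). In the reduction, each component takes a few expensive houses. Finely tuned values restrict how many it may take to an arbitrary prescribed set of multiples of four.

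Section 4 proves a structure theorem for mixed unions and derives the algorithms (Theorems 4.5 and 4.6). On unions of paths, cycles, stars and cliques, we also obtain time $2^{O(\sqrt n)}$, and polynomial time when the number of distinct components is bounded.

Section 5 lists open questions. Every proof that is sketched or omitted in the main text is given in full in the appendices.

### 1.2 Related Work

Envy between neighbors in house allocation was studied by Beynier et al. [2018]. The closest work to ours is Hosseini et al. [2023]. Its journal version is Hosseini et al. [2024a]; as we recall, that version also has structural results on unions of complete bipartite graphs, which we do not use. Hosseini et al. [2024b] study approximation on connected graphs and prove NP-hardness on trees, so the components must be restricted even when $r=1$. Inamdar et al. [2026] allow non-identical valuations, and their algorithms for disjoint unions take time exponential in $n$. We know of no earlier FPT algorithm for unequal cliques, and no earlier W[1]-hardness in $r$ for any of the five families.

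Several of our tools are classical. Nested minimum cuts were used in arrangement problems by Harper [1964]. Nested partitions with prescribed part sizes were studied by Boros and Hwang [1996]. Our recurrences over subsets are in the style of Held and Karp [1962] and Dreyfus and Wagner [1971]. The first step of our reduction uses the grid idea of Marx [2007], and the second uses Lagrangian duality.

## 2 Preliminaries

Write $[t]=\{1,\dots,t\}$ and $x^+=\max(x,0)$. An instance is an $n$-vertex graph $G$ with sorted values $0\le x_1\le\dots\le x_n$. An *allocation* is a bijection $\pi:V(G)\to[n]$, and its *envy* is
$$\sum_{uv\in E(G)}|x_{\pi(u)}-x_{\pi(v)}|.$$
The components of $G$ are $G_1,\dots,G_r$, with sizes $n_1,\dots,n_r$, and $n(S)=\sum_{i\in S}n_i$. Running times count arithmetic operations.

The *profile* $f(k)$ of a graph is the least number of edges leaving a set of $k$ vertices. On $a$ vertices it satisfies $f(k)=f(a-k)$. A vertex ordering is *nested* if, for every $k$, its first $k$ vertices attain $f(k)$.

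**Lemma 2.1.** *Paths, cycles, stars, cliques and complete bipartite graphs have nested orderings. On $a$ vertices, with $d=\min(k,a-k)$, the first four have profiles*
$$\min(d,1),\qquad 2\min(d,1),\qquad d,\qquad d(a-d),$$
*respectively. For $K_{b+2e,\,b}$ with an integer $e\ge0$, and for $1\le k\le b+e$,*
$$f(k)-f(k-1)=b-2\lfloor (k-e)^+/2\rfloor\ \ge 0. \tag{1}$$

This restates, in terms of cuts, the solutions for connected graphs in Hosseini et al. [2023].

### 2.1 Connection to Words and Cuts

A *word* is a sequence of $n$ letters in which the letter $i$ occurs $n_i$ times. It records which component receives each house. Let $k_i(t)$ be the number of letters $i$ among the first $t$, and let $f_i$ be the profile of $G_i$. Put
$$\operatorname{cut}(t)=\sum_i f_i(k_i(t)),\qquad \lambda_i(k)=f_i(k-1)-f_i(k).$$

**Lemma 2.2.** *If every component has a nested ordering, the least envy of an allocation with a given word is*
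$$\sum_{t=1}^{n-1}(x_{t+1}-x_t)\operatorname{cut}(t). \tag{2}$$
*Equivalently, writing the $k$-th letter $i$ in position $t$ costs $\lambda_i(k)x_t$.*

*Proof.* The gap $x_{t+1}-x_t$ is paid once for each edge leaving the holders of the first $t$ houses. There are at least $\operatorname{cut}(t)$ such edges. Filling each component in its nested order gives equality for all $t$ at once. The second form follows by summation by parts. ∎

We call (2) the envy of the word. A word is a monotone path in the grid $\prod_i\{0,\dots,n_i\}$, so a shortest-path computation gives the following.

**Corollary 2.3.** *On disjoint unions of $r$ graphs from the five families, an optimal allocation can be found in time $O\big(r\prod_i(n_i+1)\big)$.*

## 3 Hardness and Lower Bounds

**Theorem 3.1.** *Graphical house allocation with identical valuations on disjoint unions of $r$ complete bipartite graphs is W[1]-hard in $r$, even for integer values of size $O(n^3)$. Under the Exponential Time Hypothesis (ETH), it has no $f(r)\,n^{o(\sqrt r)}$ algorithm for any computable $f$.*

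We reduce from Clique through two intermediate problems.

**Definition 3.2 (Window Sums).** The input consists of integers $1\le s\le q$, a positive multiple $R$ of $4$, nonempty sets $A_1,\dots,A_q\subseteq\{0,4,\dots,R\}$, and a set $I\subseteq\{s,\dots,q\}$. The task is to choose $\delta_j\in A_j$ so that the sum
$$W_m=\sum_{j=\max(1,\,m-s+1)}^{m}\delta_j$$
equals $R$ for every $m\in I$.

**Lemma 3.3.** *Finding a $k$-clique in a graph on $\nu$ vertices reduces in polynomial time to Window Sums with $q=O(k^2)$ and $R=O(k\nu^2)$.*

*Proof Sketch.* Read the variables in rows of length $s$. The window constraints copy entries from one row to the next, and can also merge and exchange two adjacent entries. We move $k$ vertex names past $k$ others and test adjacency at each crossing. ∎

**Definition 3.4 (Slot Assignment).** There are $T$ *slots* with positive *heights*, and $2q+1$ *players*. Group $m\in[q]$ consists of players $F_m$ and $J_m$, and group $q+1$ consists of $F_{q+1}$. We are given nonnegative integers $\beta_1,\dots,\beta_{q+1}$ and $\alpha_1<\dots<\alpha_q$, and capacities $D_1,\dots,D_q\in\{0,\dots,T\}$.

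An *assignment* gives every slot to a player. For its $\ell$-th highest slot, a player pays the height times its *weight of rank $\ell$*, which is
$$\beta_m\ \text{ for }F_m,\qquad \alpha_j-2\lfloor \ell/2\rfloor\ \text{ for }J_j.$$
The *cost* is the total payment. Let $y_m$ be the number of slots held by groups $1,\dots,m$. The assignment is *feasible* if $y_m\le D_m$ for all $m\in[q]$, and *tight* if all these are equalities.

**Lemma 3.5.** *From an instance of Window Sums one can compute, in time $2^{O(q^2)}R^{O(1)}$, an instance of Slot Assignment with the same $q$ and a rational $\kappa$ such that:*

1. *if Window Sums has a solution, some tight assignment costs $\kappa$;*
2. *otherwise, every feasible assignment costs at least $\kappa+1$.*

*The heights and the numbers $T,\alpha_j,\beta_m,|\kappa|$ are at most $2^{O(q^2)}R^{O(1)}$.*

*Proof Sketch.* We put prices on the slots and capacities, and write the cost as $\kappa$ plus nonnegative terms. The heights are chosen so that the term of $J_j$ vanishes only when $J_j$ takes a fixed block and $\delta_j\in A_j$ further slots. The other terms then enforce the window constraints. ∎

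**Lemma 3.6.** *Take an instance of Slot Assignment and a rational $\kappa$. Let $\Lambda\ge\max(T+1,q+2)$ be an integer that bounds, in absolute value, $\kappa$, all heights, all weights of rank at most $T+1$, and the cost of every assignment. In time polynomial in $\Lambda$ and the input length, one can construct a union of $2q+1$ complete bipartite graphs on $n=O(q^3\Lambda^3)$ vertices, values in $[0,n]$, and a number $E$ such that:*

1. *if some tight assignment costs $\kappa$, the minimum envy is at most $E+\kappa+\frac14$;*
2. *if every feasible assignment costs at least $\kappa+1$, the minimum envy is at least $E+\kappa+\frac34$.*

*Proof Sketch.* By (1), the weights of $F_m$ and $J_j$ are the profile increments of an unbalanced and a balanced complete bipartite graph, up to a common additive constant. The slots become the most expensive houses. The other houses form $q+1$ clusters whose sizes enforce the capacities. ∎

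*Proof of Theorem 3.1.* The three lemmas turn an instance of Clique into an allocation instance with $r=O(k^2)$ and $n=2^{O(k^4)}\nu^{O(1)}$, in time $2^{O(k^4)}\nu^{O(1)}$. Round each value to the nearest multiple of $1/(10n^2)$. This changes any envy by at most $1/20$, so the threshold $E+\kappa+\frac12$ still separates the two cases. Scaling gives integer values at most $10n^3$.

Clique is W[1]-hard in $k$ [Downey and Fellows, 1995], and under ETH it has no $f(k)\nu^{o(k)}$ algorithm [Chen et al., 2006]. Both claims follow. ∎

## 4 Disconnected Graphs

In this section every component is a path, cycle, star or clique. We regard $K_1$ and $K_2$ as paths and $K_3$ as a cycle, and place each component in just one family. Cliques on at least four vertices are called *large*, and all other components are *sparse*. We number the components so that the large cliques are $G_1,\dots,G_c$, in nonincreasing order of size.

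### 4.1 A Structural Characterization

Following Hosseini et al. [2023], we say that $G_i$ *splits* $G_j$ if no letter $j$ lies between two letters $i$. Their algorithms rely on *separability*: under a fixed ordering of the components, some optimal word has each component splitting all later ones. Mixed unions need not be separable.

**Example 4.1.** Take the star $K_{1,10}$, with letter $S$, and the cycle $C_6$, with letter $C$. Use one house of value $0$, three of value $10$, ten of value $11$ and three of value $21$. The envy is
$$10\operatorname{cut}(1)+\operatorname{cut}(4)+10\operatorname{cut}(14).$$
It is below $40$ only if the word starts with $S$ and ends with $CCC$. Among those words, only $SC^3S^{10}C^3$ attains the minimum $\operatorname{cut}(4)=3$. In this unique optimal word, neither component splits the other.

Such interleaving can, however, be confined to sparse components of different families. We use two exchange lemmas, each about words on two components $A$ and $B$ of sizes $a$ and $b$.

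**Lemma 4.2.** *Let $A$ and $B$ be two paths, two cycles, two stars, or two cliques of equal size. If the values are distinct, every optimal word is $A^aB^b$ or $B^bA^a$.*

**Lemma 4.3.** *Let $A$ be a large clique, and let $B$ be a smaller clique, or a path, cycle or star of any size. Every word has a letter $A$ with the following property. If $j^*$ letters $B$ precede it, then replacing the word by $B^{j^*}A^aB^{b-j^*}$ increases no cut.*

The cases where $A$ and $B$ belong to the same family correspond to Theorems 5.5, 5.7, 5.10, 5.12 and 5.14 of Hosseini et al. [2023]. We prove them again in this form because all the conclusions must hold in a single optimal word.

**Theorem 4.4.** *For every disjoint union of paths, cycles, stars and cliques, and all values, some optimal word satisfies both of the following:*

- **(i)** *every large clique $G_i$ splits every $G_j$ with $j>i$;*
- **(ii)** *any two sparse components of the same family split each other.*

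*Proof.* First let the values be distinct. The *span* of a component is the position of its last letter minus that of its first. Choose an optimal word in which the vector of spans of $G_1,\dots,G_c$ is lexicographically least. Its restriction to any two components is optimal for the houses they hold, so Lemma 4.2 gives (ii).

Suppose a large clique $A=G_i$ does not split $B=G_j$, where $j>i$. By Lemma 4.2, $B$ is not a clique of the same size. Apply Lemma 4.3 to the houses held by $A$ and $B$. The new word is again optimal, and only the spans of $A$ and $B$ can change.

Let $j_0<j_1$ be the numbers of letters $B$ before the first and last $A$ in the old word. Then $j_0\le j^*\le j_1$. So the first $A$ moves weakly right, the last $A$ moves weakly left, and at least one of them moves. The span of $A$ decreases, a contradiction.

For general values, apply this to $x_t+\varepsilon t$. There are finitely many words, so one word satisfying (i) and (ii) is optimal along a sequence $\varepsilon\to0$. It is also optimal at $\varepsilon=0$. ∎

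### 4.2 Disjoint Unions of Cliques

By (i), the letters of the smallest clique cut the word into blocks made of whole cliques. Each block is a subproblem determined by its starting position and its set of cliques.

**Theorem 4.5.** *With identical valuations, an optimal allocation on a disjoint union of $r$ arbitrary cliques can be found in time $O(3^rn^2)$.*

*Proof Sketch.* For each set of large cliques and each starting position, build the best word by alternately appending one letter of the smallest clique and one block of the others. There are at most $3^r$ pairs consisting of a set and a subset of it. ∎

### 4.3 Disjoint Unions of Paths, Cycles, Stars, and Cliques

**Theorem 4.6.** *Let $G$ be a disjoint union of $r$ paths, cycles, stars and cliques, of which $c$ are large cliques. With identical valuations, an optimal allocation can be found in time $O(2^{r-c}\,3^c\,n^3)$.*

*Proof Sketch.* By (ii), at most one path, one cycle and one star are partly written at any position. By (i), the stretches between sparse letters consist of whole large cliques. We record the finished components and three counters, and insert optimal blocks of cliques. ∎

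**Corollary 4.7.** *On the graphs of Theorem 4.6, an optimal allocation can be found in time $2^{O(\sqrt n)}$. If the components have only $d$ isomorphism types, it can be found in time $n^{O(d)}$.*

## 5 Conclusion and Discussions

For identical valuations, we have classified the parameterized complexity in $r$ of disjoint unions over all five families. Separability is not needed for tractability, since stars and cycles can interleave and still admit an FPT algorithm. Nested orderings do not suffice unless FPT = W[1], since complete bipartite graphs have them.

Three questions remain. For complete bipartite graphs, the best exponent of $n$ lies between order $\sqrt r$ (under ETH) and $r$. Our reduction uses both balanced and very unbalanced complete bipartite graphs, so it does not settle narrower subfamilies. Finally, we do not know whether $3^r$ can be lowered to $2^r$ for cliques with arbitrary values.

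# Appendix

## A Proofs from Section 2

**Proof of Lemma 2.1.** For paths and cycles, use the order along the graph. For cliques, use any order.

In $K_{a,b}$ with $a\ge b$, put $e=(a-b)/2$. A set with $u$ vertices from the first side and $k-u$ from the second has cut
$$bk-2(u-e)(k-u).$$
This is a convex quadratic in $u$. It is minimized by rounding $(k+e)/2$ to the nearest integer, with ties rounded up, and clamping to $[(k-b)^+,\min(k,a)]$. When $k$ increases by one, the rounded number and both endpoints increase by $0$ or $1$, and hence so does the minimizer. The optimal sets can therefore be chosen nested.

For integer $e$ and $k\le b+e$, the minimum is $bk-2\lfloor((k-e)^+)^2/4\rfloor$, which gives (1). For a star, a set of $k$ vertices has cut $k$ if it omits the center, and otherwise its cut is the size of its complement. ∎

## B Proofs from Section 3

### B.1 Proof of Lemma 3.3

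Assume that $k\ge2$ and that the graph has vertex set $[\nu]$ and at least one edge. Put
$$s=2k+1,\qquad q=s(4k-1),\qquad R=4k\nu(\nu+2),$$
and read $[q]$ as $4k-1$ consecutive rows of length $s$.

The first row carries *tokens* $X_1,\dots,X_k,Y_1,\dots,Y_k$ and a filler, in this order. Their *domains* are $\{4u:u\in[\nu]\}$ for each $X_i$, $\{4(\nu+1)v:v\in[\nu]\}$ for each $Y_j$, and $\{0,4,\dots,R\}$ for the filler. These domains are the sets of the first row.

There follow $2k-1$ rounds. Tokens $X_i$ and $Y_j$ trade places in round $k-i+j$. Just before that round, $X_i$ has made $j-1$ trades and $Y_j$ has made $k-i$. They therefore occupy the adjacent positions $i+j-1$ and $i+j$. The trades within a round are disjoint.

Each round has two rows. In both, a position outside the trades receives the domain of its token. For the trade of $X_i$ and $Y_j$, the two positions receive $E_{ij}$ and $\{0\}$ in the first row. Here $E_{ij}$ consists of the numbers $4u+4(\nu+1)v$ with $u,v\in[\nu]$, where $u=v$ if $i=j$, and $uv$ is an edge if $i\ne j$. In the second row, the two positions receive the domains of $Y_j$ and $X_i$, in that order.

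Let $I$ contain all indices $m\ge s$ except the left positions of trades, in both rows of each round. For $m>s$ we have $W_m-W_{m-1}=\delta_m-\delta_{m-s}$. Comparing consecutive elements of $I$ shows that the constraints are equivalent to three conditions:

- the first row sums to $R$;
- in later rows, each position outside the trades repeats the entry above it;
- each trading pair has the same sum as the two entries above it.

The number $4u+4(\nu+1)v$ determines $u,v\in[\nu]$. So every token keeps its value, and the values of $X_i$ and $Y_j$ sum to an element of $E_{ij}$. A solution thus gives vertices $u_i=v_i$ with $u_iv_j$ an edge for all $i\ne j$, which is a $k$-clique. Conversely, a $k$-clique gives such token values, and the filler brings the first row to $R$. ∎

### B.2 Proof of Lemma 3.5

**Parameters.** Put $\Gamma=20^{q+1}$. For $m\in[q]$, define
$$\Delta_m=20^mR,\qquad M_m=2\Gamma^{2s-1}\Delta_m,\qquad Z_m=\Gamma^{2(q+1-m)},\qquad \zeta_m=\Gamma^{2s-1}Z_m.$$
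For $m\in[q+1]$, define
$$\beta_m=\sum_{i<m}\Delta_i,\qquad p_m=\sum_{i=m}^q\Delta_i\zeta_i,\qquad L_m(z)=\beta_mz+p_m.$$
For $j\in[q]$, define
$$\sigma(j)=\min(j+s,q+1),\qquad \alpha_j=\beta_{\sigma(j)}+M_j,\qquad \Pi_j=p_j-p_{\sigma(j)}.$$
The $\alpha_j$ are strictly increasing. The sum $\Pi_j$ starts with $\Delta_j\zeta_j=M_jZ_j/2$, and its successive terms have ratio $20/\Gamma^2\le1/3$. Hence
$$\tfrac12M_jZ_j\le\Pi_j\le\tfrac34M_jZ_j. \tag{3}$$
We also have $M_j\ge40\Gamma R\ge40q^2R$, $Z_j\ge\Gamma^2$, and
$$\zeta_m\ge\Gamma Z_j\ \text{ if }m<j+s,\qquad \zeta_m\le Z_j/\Gamma\ \text{ if }m\ge j+s. \tag{4}$$

**Slots.** Let $h_j(e)$ be the distance from $e$ to the set $A_j$. For $j\in[q]$, *zone $j$* consists of $4M_j+1$ *base slots* of height $Z_j$, and $R$ *fine slots* of heights
$$z_{j,e}=\frac{\Pi_j-\big(h_j(e)-h_j(e-1)\big)}{3M_j+2\lceil e/2\rceil},\qquad e\in[R]. \tag{5}$$
For each $m\in[q]\setminus I$, *buffer $m$* consists of $sR$ slots of height $\zeta_m$.

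Since $A_j$ consists of multiples of $4$, the function $h_j$ has slope $\pm1$ and changes slope only at even integers. Thus $z_{j,2i-1}=z_{j,2i}$. Each denominator $d$ in (5) satisfies $d+1\le\Pi_j$, which gives $(\Pi_j-1)/d\ge(\Pi_j+1)/(d+2)$. Together with (3) and $R\le M_j/2$, this yields
$$Z_j\ge z_{j,1}\ge\dots\ge z_{j,R}\ge Z_j/8. \tag{6}$$

By (4) and (6), every slot outside zone $j$ is either *above* it, with height at least $\Gamma Z_j$, or *below* it, with height at most $Z_j/\Gamma$. Zone $i$ has at most $5M_i$ slots, and the buffers have at most $q^2R\le M_1/40$ in total. So at most $5M_j/19+M_j/40<M_j/2$ slots lie above zone $j$. Also,
$$T\le6M_q\le\Gamma M_j/60\qquad\text{for every }j. \tag{7}$$

**Capacities.** Let $\mu_m=R$ if $m\in I$, and $\mu_m=sR$ otherwise. Set
$$D_m=\sum_{j\le m}(4M_j+1)+R(m-s)^++sR\,\big|[m-1]\setminus I\big|+\mu_m. \tag{8}$$
Since $T=\sum_{j\le q}(4M_j+1)+qR+sR\,|[q]\setminus I|$, we have $0\le D_m\le T$.

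**The choices of $J_j$.** For a set $X$ of slots with heights $z_1\ge z_2\ge\cdots$, put
$$H_j(X)=\sum_{\ell=1}^{|X|}(\omega_\ell z_\ell+\Pi_j),\qquad\text{where }\omega_\ell=M_j-2\lfloor\ell/2\rfloor.$$
Let $X_j^0$ be the set of base slots of zone $j$, and put $H_j^*=H_j(X_j^0)-h_j(0)$.

**Claim B.1.** *Every $X$ has $H_j(X)\ge H_j^*$. If $H_j(X)<H_j^*+1$, then $X$ consists of $X_j^0$ and $\delta$ fine slots of zone $j$, for some $\delta\in A_j$. For each $\delta\in A_j$, the set $X_j^0$ together with the first $\delta$ fine slots attains $H_j^*$.*

*Proof.* Drop the subscript $j$. We apply three kinds of changes in turn, each of which lowers $H$ by at least $1$.

First, while $X$ has a slot above the zone, delete the lowest such slot. Its rank is at most $M/2$, so its coefficient $\omega_\ell$ is at least $M/2$. Each later slot has height at most $Z$, and its coefficient rises by at most $2$. By (7), $H$ falls by at least
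$$\tfrac12M\Gamma Z-2TZ\ge\left(\tfrac12-\tfrac1{30}\right)M\Gamma Z\ge1.$$

Second, while $X$ has a slot below the zone, delete the lowest slot. Its coefficient is at least $-T$, and no other rank changes. By (3) and (7), $H$ falls by at least
$$\Pi-TZ/\Gamma\ge\left(\tfrac12-\tfrac1{60}\right)MZ\ge1.$$

Third, if $g\ge1$ base slots are missing, add them all. The coefficients of the fine slots do not rise. The sequence $\omega_\ell$ is nonincreasing, and
$$\sum_{\ell=1}^{4M+1}\omega_\ell=-4M^2-3M\le-M(4M+1).$$
So the last $g$ terms of this sum add up to at most $-gM$. Hence $H$ falls by at least $g(MZ-\Pi)\ge MZ/4\ge1$.

Now $X$ consists of $X^0$ and some number $\delta$ of fine slots of the zone. The $e$-th highest of these has height at most $z_{j,e}$ and negative coefficient $\omega_{4M+1+e}=-(3M+2\lceil e/2\rceil)$. By (5),
$$H(X)\ge H(X^0)+\sum_{e=1}^{\delta}\big(h(e)-h(e-1)\big)=H^*+h(\delta),$$
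with equality for the first $\delta$ fine slots. Finally, $h(\delta)=0$ for $\delta\in A_j$, and $h(\delta)\ge1$ otherwise. ∎

**Prices.** Let $u(z)=\min_mL_m(z)$. We have
$$L_m(z)-L_{m+1}(z)=\Delta_m(\zeta_m-z).$$
By (4) and (6), at a slot of zone $j$ the minimum is attained only by $L_{\sigma(j)}$. At a slot of buffer $m$ it is attained only by $L_m$ and $L_{m+1}$. In both cases, every other line exceeds the minimum by at least $1$.

Fix an assignment, and let $X_j$ be the set of slots of $J_j$. For a slot $t$ of height $z_t$, put $m(t)=m$ if it belongs to $F_m$, and $m(t)=\sigma(j)$ if it belongs to $J_j$. Player $F_m$ pays $L_m(z_t)-p_m$ for each slot. Player $J_j$ pays in total
$$\sum_{t\in X_j}\big(L_{\sigma(j)}(z_t)-p_j\big)+H_j(X_j).$$
Thus $p_m$ is subtracted once for each slot of group $m$, and these amounts add up to $\sum_{m\le q}\Delta_m\zeta_my_m$. Define
$$\kappa=\sum_tu(z_t)-\sum_{m\le q}\Delta_m\zeta_mD_m+\sum_{j\le q}H_j^*.$$
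Then
$$\text{cost}-\kappa=\sum_t\big(L_{m(t)}(z_t)-u(z_t)\big)+\sum_{m\le q}\Delta_m\zeta_m(D_m-y_m)+\sum_{j\le q}\big(H_j(X_j)-H_j^*\big). \tag{9}$$
For a feasible assignment, every summand is nonnegative.

**Equivalence.** Call an assignment *regular* if:

- each $J_j$ holds exactly $X_j^0$ and some number $\delta_j\in A_j$ of fine slots of zone $j$;
- the rest of zone $j$ belongs to $F_{\sigma(j)}$;
- each buffer $m$ is divided between $F_m$ and $F_{m+1}$.

Let $\tau_m$ be the number of slots of buffer $m$ held by $F_m$, with $\tau_m=0$ for $m\in I$. In a regular assignment, groups $1,\dots,m$ hold all zones $j\le m-s$ and all buffers before $m$. They also hold $X_j$ for $m-s<j\le m$, and $\tau_m$ slots of buffer $m$, and nothing else. Comparing with (8) gives
$$y_m-D_m=W_m+\tau_m-\mu_m. \tag{10}$$

Suppose a feasible assignment costs less than $\kappa+1$. Then each summand of (9) is below $1$. By Claim B.1 and the description of $u$, the assignment is regular. Since $\Delta_m\zeta_m\ge1$, it is tight. So (10) gives $W_m=R$ for all $m\in I$.

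Conversely, suppose $(\delta_j)$ solves Window Sums. Take the regular assignment in which $J_j$ holds the first $\delta_j$ fine slots, and $\tau_m=sR-W_m\in[0,sR]$ for $m\notin I$. It is tight by (10), and it costs $\kappa$ by (9).

The size and time bounds follow from $\Gamma^{O(q)}=2^{O(q^2)}$. ∎

### B.3 Proof of Lemma 3.6

**Construction.** Put $b=12q\Lambda^3$ and $\gamma=1/(4q\Lambda^2)$. Each player becomes a component:

- $J_j$ is $K_{b+\alpha_j,\,b+\alpha_j}$;
- $F_m$ is the complete bipartite graph on $2b(q+1)+2m$ vertices whose smaller side has $b+\beta_m$ vertices.

For $F_m$, the number $e$ in (1) is $bq+m-\beta_m\ge T+1$. For $J_j$, it is $0$. So for each component $i$ and each $\ell\le T+1$, the increment $f_i(\ell)-f_i(\ell-1)$ equals $b$ plus that player's weight of rank $\ell$. By (1), $f_i$ is also nondecreasing up to $n_i/2$. Therefore
$$f_i(k)\ge(b-\Lambda)\min(k,\ n_i-k,\ T+1). \tag{11}$$

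Let $N_m$ be the total size of groups $1,\dots,m$. Put $D_0=0$, $D_{q+1}=T$ and $t_m=N_m-D_m$. The $t_m$ increase, because each group has more than $T$ vertices. For $m\in[q+1]$, create a *cluster* of $t_m-t_{m-1}$ houses of value $(m-1)\gamma$. For each slot of height $z$, create a house of value $q\gamma+z$. This gives $N_{q+1}=n$ houses, with values at most $\Lambda+1\le n$.

A word induces an assignment of the slots. By the symmetry of profiles, the cut at the value $q\gamma+z$, for $z>0$, is $\sum_if_i(\ell_i(z))$, where $\ell_i(z)$ counts the slots of player $i$ higher than $z$. Integrating over $z$ gives $b\sum_tz_t$ plus the cost of the assignment, where $t$ ranges over the slots. Define
$$E=b\sum_tz_t+\gamma b\sum_{m\le q}D_m.$$
By (2), the envy of the word is
$$E+\text{cost}+\gamma\sum_{m\le q}\big(\operatorname{cut}(t_m)-bD_m\big). \tag{12}$$

**Part 1.** Take a tight assignment of cost $\kappa$. Group $m$ holds $D_m-D_{m-1}$ slots, so its remaining vertices exactly fill cluster $m$. In the resulting word, only groups $1,\dots,m$ contribute to $\operatorname{cut}(t_m)$, and they have $D_m$ letters after position $t_m$. Hence
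$$\operatorname{cut}(t_m)\le(b+\Lambda)D_m\le bD_m+\Lambda^2.$$
By (12), the envy is at most $E+\kappa+\frac14$.

**Part 2.** Fix any word and any $m\in[q]$. Write $k_i=k_i(t_m)$ and $d_i=\min(k_i,n_i-k_i)$.

**Claim B.2.** *We have $\sum_id_i\ge D_m$. If equality holds, then $y_m\le D_m$.*

*Proof.* Suppose $\sum_id_i\le D_m$, and let $S=\{i:k_i>n_i/2\}$. Then
$$n(S)-t_m=\sum_{i\in S}d_i-\sum_{i\notin S}d_i, \tag{13}$$
so $N_m-2D_m\le n(S)\le N_m$.

Let $S$ contain $a$ players of type $F$ and $a'$ of type $J$. Then $n(S)$ is $2b\big((q+1)a+a'\big)$ plus a remainder between $0$ and $2q\Lambda+(q+1)(q+2)\le4q\Lambda$. The same holds for $N_m$, with $m$ in place of both $a$ and $a'$. Since $2D_m+4q\Lambda<2b$, we get
$$(q+1)a+a'=(q+1)m+m.$$
Both $a'$ and $m$ lie in $\{0,\dots,q\}$, so $a=a'=m$.

Within each type, the sizes increase strictly with the index. Thus $n(S)\le N_m$ forces $S$ to be exactly groups $1,\dots,m$. The left side of (13) is now $D_m$, which forces $\sum_{i\in S}d_i=D_m$ and $d_i=0$ outside $S$. These groups therefore have exactly $D_m$ letters after position $t_m$, and so hold at most $D_m$ slots. ∎

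By (11) and Claim B.2, every word satisfies
$$\operatorname{cut}(t_m)\ge(b-\Lambda)D_m\ge bD_m-\Lambda^2$$
for all $m\in[q]$. If its assignment is feasible, the cost is at least $\kappa+1$, so (12) is at least $E+\kappa+\frac34$.

Otherwise $y_m>D_m$ for some $m$. For this $m$, Claim B.2 gives $\sum_id_i\ge D_m+1$, so
$$\operatorname{cut}(t_m)\ge(b-\Lambda)(D_m+1)\ge bD_m+b-\Lambda^2.$$
The cost is at least $-\Lambda$, and $\gamma b=3\Lambda$. Hence (12) is at least $E+2\Lambda-\frac14\ge E+\kappa+\frac34$. ∎

## C Proofs from Section 4

For the two exchange lemmas, let $f$ and $g$ be the profiles of $A$ and $B$. View a word as a monotone lattice path from $(0,0)$ to $(a,b)$. Its cut at the point $(i,j)$ is $f(i)+g(j)$.

### C.1 Proof of Lemma 4.2

By Lemma 2.1, there is one concave nondecreasing function $\varphi$, with $\varphi(0)=0<\varphi(1)$, such that $f(i)=\varphi(d)$ and $g(j)=\varphi(d')$. Here $d=\min(i,a-i)$ and $d'=\min(j,b-j)$. For equal cliques, extend $d(a-d)$ by a constant beyond $a/2$.

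A monotone path cannot meet both $\{i<a/2,\ j>b/2\}$ and $\{i>a/2,\ j<b/2\}$. After exchanging $A$ and $B$ if necessary, assume that it avoids the first region. We compare it with $A^aB^b$ at position $t=i+j$.

- If $t\le a$, the new cut is $\varphi(\min(t,a-t))$. When $i\ge a/2$ we have $a-t\le d$. Otherwise $j\le b/2$, and $t=d+d'$.
- If $t\ge a$, the new cut is $\varphi(\min(t-a,a+b-t))$. When $j\le b/2$ we have $t-a\le d'$. Otherwise $i\ge a/2$, and $a+b-t=d+d'$.

In every case the new cut is at most $\varphi(d+d')\le\varphi(d)+\varphi(d')$.

At $t=a$ the new cut is zero. The old cut there is positive unless the path passes through $(a,0)$ or $(0,b)$. Since all gaps are positive, every word other than $A^aB^b$ and $B^bA^a$ is strictly improved. ∎

### C.2 Proof of Lemma 4.3

Call the chosen letter the *pivot*, and let it be the step from $(i^*-1,j^*)$ to $(i^*,j^*)$. We compare each point $(i,j)$ of the old path with the point of the new path at the same position.

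- A point before the pivot moves to $(i-h,j+h)$, where $h=\min(i,j^*-j)$. The term $f$ falls by $h(a-2i+h)$.
- A point after the pivot moves to $(i+h,j-h)$, where $h=\min(a-i,j-j^*)$. The term $f$ falls by $h(2i-a+h)$.

**Case 1: $B$ is a clique with $b<a$.** Put $\theta=(a-b)/2$. Along the path, $i-j$ goes from $0$ to $2\theta$. Take as pivot the first step that reaches $i-j\ge\theta$. It is a letter $A$, and
$$i^*-1-j^*<\theta\le i^*-j^*.$$

Before the pivot, the cut falls by $2h(\theta-i+j+h)$. The last factor is $\theta+j$ if $h=i$, and $\theta-i+j^*$ otherwise. Both are nonnegative.

After the pivot, the cut falls by $2h(i-j+h-\theta)$. The last factor is $a-j-\theta\ge\theta$ if $h=a-i$, and $i-j^*-\theta\ge0$ otherwise.

**Case 2: $B$ is a path, cycle or star.** Take the $\lceil a/2\rceil$-th letter $A$ as pivot. On both sides of it, $f$ falls by $h(|a-2i|+h)$, while $g$ rises by at most $2h$. So the cut can rise only if $i=a/2$ and $h=1$.

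In that situation $f$ falls by $1$, so $g$ must rise by $2$, and $B$ must be a cycle. The point lies after the pivot, and $a-i\ge2$, so $j=j^*+1$. The rise of $g$ then forces $j=b$ and $j^*=b-1$.

If this occurs, use the $(a/2+1)$-th letter $A$ as pivot instead, so that $j^*=b$. The same estimate handles all points with $i\ne a/2$. The remaining points are $(a/2,b-1)$ and $(a/2,b)$. Both move to points with $j=b$, where $g=0$, and $f$ does not rise. ∎

### C.3 Proofs of Theorems 4.5 and 4.6

By Lemma 2.2 and Theorem 4.4, it suffices to find a cheapest word satisfying (i) and (ii), where the $k$-th letter $i$ costs $\lambda_i(k)x_t$ in position $t$. We compute only table entries whose positions lie in $[n]$.

**Blocks of large cliques.** For $S\subseteq[c]$, let $\Phi(S,p)$ be the least cost of writing the cliques of $S$ in positions $p+1,\dots,p+n(S)$, subject to (i). For $i\le c$ and $S\subseteq[i-1]$, let $Q(i,k,S,p)$ be the same minimum when the first $k$ letters $i$ are also written, using positions $p+1,\dots,p+n(S)+k$. Then
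$$\Phi(\emptyset,p)=0,\qquad Q(i,0,S,p)=\Phi(S,p),\qquad \Phi(S\cup\{i\},p)=Q(i,n_i,S,p).$$
For $k\ge1$, writing $t=p+k+n(S\setminus U)$, we have
$$Q(i,k,S,p)=\min_{U\subseteq S}\big\{Q(i,k-1,S\setminus U,p)+\lambda_i(k)x_t+\Phi(U,t)\big\}.$$
Indeed, by (i) each clique of $S$ lies wholly before or wholly after the $k$-th letter $i$, and $U$ is the set of those after it. Conversely, every concatenation on the right satisfies (i).

We fill the tables in increasing order of $i$, and then of $k$. There are $O(n)$ pairs $(i,k)$, $O(n)$ values of $p$, and at most $3^c$ pairs $U\subseteq S$. The time is $O(3^cn^2)$.

**Sparse components.** A *state* records, for each sparse family, the set of finished members and at most one partly written member, with its number of written letters. A *move* writes one sparse letter. It continues the partly written member of a family, or starts a new member if that family has none. The sequences of moves from the empty state to the complete state are exactly the words on the sparse components that satisfy (ii).

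A family with $r'$ members has $O(2^{r'}n)$ states. It also has $O(2^{r'}n)$ moves: there is one from each state with a partly written member, and at most $r'$ from each of the other $2^{r'}$ states. If $\rho\le3$ sparse families are present, there are thus $O(2^{r-c}n^\rho)$ states and moves in total.

Let $|\xi|$ be the number of letters written in state $\xi$. Let $P(\xi,S)$ be the least cost of a prefix obeying (i) and (ii) that consists of the letters of $\xi$ and the whole large cliques of $S$. For the empty state, this is $\Phi(S,0)$. Otherwise,
$$P(\xi,S)=\min\big\{P(\xi',S\setminus U)+\lambda_i(k)x_t+\Phi(U,t)\big\},\qquad t=|\xi|+n(S\setminus U).$$
The minimum ranges over $U\subseteq S$ and moves $\xi'\to\xi$, where the move writes the $k$-th letter $i$. This is correct because, by (i), each large clique lies wholly before or wholly after the last sparse letter. Conversely, each such concatenation obeys (i) and (ii).

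The minimum envy is the entry for the complete state and $S=[c]$. Backtracking gives a word, and the nested orderings turn it into an allocation. The total time is
$$O\big(3^cn^2+2^{r-c}3^cn^\rho\big),$$
which proves Theorem 4.6. In a union of cliques, the only sparse components are the paths $K_1,K_2$ and the cycle $K_3$. Hence $\rho\le2$, which proves Theorem 4.5. ∎

### C.4 Proof of Corollary 4.7

Place isomorphic components in the same family. The table entries above depend only on the isomorphism types of the components involved, so sets may be replaced by multisets of types. If the types have multiplicities $r_1,\dots,r_d$, there are $\Omega=\prod_j(r_j+1)$ such multisets, and the algorithm takes time $\Omega^2n^{O(1)}$.

Clearly $\Omega\le(n+1)^d$. Also, a multiset is determined by four partitions of integers at most $n$, one for each family. There are $2^{O(\sqrt n)}$ such partitions, so $\Omega=2^{O(\sqrt n)}$. ∎
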